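# Axiomatic Attribution in One Backward Pass: When DeepLIFT Is Implementation Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Sundararajan, Taly and Yan showed with a ReLU example that DeepLIFT violates Implementation Invariance. They proposed integrated gradients, which they approximate with 20 to 300 gradient calls. We consider feedforward networks built from affine maps and any mixture of sigmoid, tanh, SiLU, Mish, GELU and sine activations. Within this class, for every architecture and all weights, DeepLIFT's Rescale rule satisfies *all* of their axioms exactly, using two forward passes and one backward pass. With one more axiom and continuity in the input and baseline, it is the only method that does so.

We also find the limits of this result. Invariance fails for softplus and for the usual piecewise activations. Where it holds it is fragile: 32 extra neurons can redistribute the attributions essentially at will while changing the function arbitrarily little on a bounded domain. Multiplicative gates, max pooling, layer normalization and attention are not covered.

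## 1. Motivation and Summary of Results

We ask how cheaply the attribution axioms of Sundararajan et al. (2017), henceforth STY, can be met exactly.

**Definition 1.** Fix $n\ge2$ and a set $\mathcal S$ of activations $\mathbb R\to\mathbb R$. An *$\mathcal S$-network* of depth $0$ is an affine function on $\mathbb R^n$. One of depth at most $d+1$ is a finite expression
$$N=N_0+\sum_k c_k\,\sigma_k(N_k),$$
where $c_k\in\mathbb R$, $\sigma_k\in\mathcal S$, and $N_0,N_1,\dots$ have depth at most $d$. Networks are *equivalent* if they compute the same function. An *attribution method* assigns a vector $A(N,x,x')\in\mathbb R^n$ to each network $N$, input $x$ and baseline $x'$.

This covers dense and convolutional layers, skip connections, average pooling, and batch normalization at inference time.

STY present a trade-off. Backpropagation methods such as DeepLIFT (Shrikumar et al., 2017) and LRP (Bach et al., 2015) are cheap, but they can treat equivalent networks differently. Integrated gradients avoids this at the price of a numerical integral. We show that whether this trade-off exists depends on the activations.

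- For a large family of analytic activations, DeepLIFT satisfies all the axioms **if and only if** one hidden layer cannot compute $t^2$ exactly (Theorem 1). The positive side contains every mixture listed in the abstract.
- On the positive side, axioms that never mention hidden neurons determine DeepLIFT uniquely (Theorem 2).
- There, invariance is Hölder stable for fixed architectures and bounded weights. The exponent must deteriorate with width, and stability fails for unbounded weights (Theorem 3).

Section 6 classifies the standard activations and treats LRP and softmax outputs.

**Remark 1.** The axioms are always imposed within the class of $\mathcal S$-networks. Inside that class we assume nothing about the weights, and the two networks compared may have different depths. All statements concern exact arithmetic.

## 2. The Axioms

STY use six axioms.

- **Implementation Invariance.** Equivalent networks receive equal attributions.
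- **Completeness.** The attributions sum to $N(x)-N(x')$.
- **Sensitivity(a).** If $x$ and $x'$ differ only in feature $i$ and $N(x)\ne N(x')$, then $A_i\neq0$.
- **Sensitivity(b).** If the computed function does not depend on feature $i$, then $A_i=0$.
- **Linearity.** $A$ is linear in $N$.
- **Symmetry-Preserving.** If exchanging features $i$ and $j$ leaves the function, $x$ and $x'$ unchanged, then $A_i=A_j$.

**Discrete gradients.** STY trace DeepLIFT's failure to the lack of a chain rule for difference quotients. Through a *scalar* intermediate quantity, however, that chain rule holds, because the intermediate difference cancels. A counterexample therefore needs an identity between networks that involves several quantities at once. ReLU networks have such identities. Our main task is to show that many smooth networks have none.

## 3. One Backward Pass Suffices

We use the formulation of Ancona et al. (2018). A *rule* gives each $\sigma\in\mathcal S$ a multiplier $m_\sigma(z,z')$. For fixed $x,x'$, the *modified gradient* $DN\in\mathbb R^n$ is the ordinary gradient at depth $0$, and otherwise
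$$DN=DN_0+\sum_k c_k\,m_{\sigma_k}\big(N_k(x),N_k(x')\big)\,DN_k .$$
Forward passes at $x$ and $x'$ give the multipliers, and one backward pass gives $DN$.

DeepLIFT, by which we always mean the Rescale rule, is
$$m_\sigma(z,z')=\frac{\sigma(z)-\sigma(z')}{z-z'},\qquad \mathsf{DL}_i(N,x,x')=(x_i-x_i')\,(DN)_i .$$
For smooth $\sigma$ we set $m_\sigma(z,z)=\sigma'(z)$.

Let $V(\mathcal S)$ be the space of functions
$$\varphi(t)=\alpha+\beta t+\sum_k c_k\sigma_k(a_kt+b_k).$$
These are the functions computed with one input and one hidden layer. A rule is *consistent* if
$$M_\varphi(t,t')=\beta+\sum_k c_ka_k\,m_{\sigma_k}(a_kt+b_k,\;a_kt'+b_k)$$
depends only on the function $\varphi$. For smooth activations DeepLIFT is consistent, since $M_\varphi$ is the secant slope of $\varphi$.

**The activations.** Write $\operatorname{sig}$ for the logistic sigmoid and $\Phi$ for the standard normal distribution function. Exact GELU is $t\Phi(t)$. Its common tanh form is
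$$\gamma(t)=t\operatorname{sig}(p(t)),\qquad p(t)=2\sqrt{2/\pi}\,(t+0.044715\,t^3).$$

**Definition 2.** $\mathcal W$ is the space of real-valued functions that are finite complex linear combinations of
$$t^kR(e^{at}),\qquad t^k\Phi(at+b),\qquad \gamma(at+b),\qquad e^{\lambda t}.$$
Here $k\ge0$ is an integer, $a>0$, $b\in\mathbb R$, $\lambda\in\mathbb C$, and $R$ is a rational function with no pole on $[0,\infty)$ or at $\infty$.

Since $\Phi(-t)=1-\Phi(t)$ and $\gamma(-t)=\gamma(t)-t$, this space is closed under real affine substitutions. So $\mathcal S\subseteq\mathcal W$ implies $V(\mathcal S)\subseteq\mathcal W$. We call $\mathcal S$ *admissible* if $\mathcal S\subseteq\mathcal W$ and $t^2\notin V(\mathcal S)$. Any set of functions in $\mathcal W$ with at most linear growth is admissible.

**Theorem 1.** *Let $\mathcal S\subseteq\mathcal W$.*

*(a) If $t^2\notin V(\mathcal S)$, every consistent rule gives equivalent $\mathcal S$-networks the same modified gradient, and DeepLIFT satisfies all six axioms.*

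*(b) If $t^2\in V(\mathcal S)$, DeepLIFT violates Implementation Invariance.*

Appendix A proves the invariance in (a), and Appendix B proves (b). The other axioms follow quickly.

Induction on depth gives $\langle DN,x-x'\rangle=N(x)-N(x')$. This is Completeness, which implies Sensitivity(a). Linearity holds by construction. If the function ignores feature $i$, replacing that input by $0$ gives an equivalent network with $(DN)_i=0$, which proves Sensitivity(b). Under the symmetry hypothesis, exchanging input wires $i$ and $j$ gives an equivalent network and exchanges the two attributions, so they are equal.

**Remark 2.** Smoothness is not what matters. DeepLIFT is invariant for SiLU, $t\operatorname{sig}(t)$. It is not invariant for $\sigma(t)=t^2\operatorname{sig}(t)$, because $\sigma(t)+\sigma(-t)=t^2$.

## 4. Uniqueness of DeepLIFT

On admissible networks the six axioms do not separate DeepLIFT from integrated gradients. One more axiom does.

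**Axiom: Link Invariance.** For $\sigma\in\mathcal S$, the vector $A(\sigma(N),x,x')$ is a scalar multiple of $A(N,x,x')$.

For a binary classifier, this says that explaining the probability instead of the logit leaves the relative contributions of the features unchanged.

**Theorem 2.** *Let $\mathcal S$ be admissible. DeepLIFT is the unique method on $\mathcal S$-networks that is continuous in $(x,x')$ and satisfies Completeness, Linearity, Sensitivity(b) and Link Invariance.*

*Proof.* DeepLIFT has these properties by its definition and Theorem 1. Let $A$ be any such method. Sensitivity(b) and Completeness determine $A$ on constants and coordinates, so $A=\mathsf{DL}$ at depth $0$. By Linearity it remains to pass from $N$ to $\sigma(N)$.

If $N$ computes a constant, then $\mathsf{DL}(N)=A(N)=0$, and both methods vanish on $\sigma(N)$. Otherwise, by analyticity, $N(x)\ne N(x')$ for a dense set of pairs. At those pairs Completeness forces the scalar in Link Invariance to be the secant slope of $\sigma$. Continuity handles the other pairs. ∎

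**Remark 3.** The substance of Theorem 2 is that these axioms are compatible. The uniqueness argument works for any analytic activations, and Linearity with Sensitivity(b) implies Implementation Invariance. So for softplus, where DeepLIFT is not invariant (Appendix B), no method meets the conditions of Theorem 2.

## 5. Applying DeepLIFT to Nearly Equivalent Networks

Two training runs rarely produce exactly the same function. The next theorem says how much invariance survives. Let $B\subset\mathbb R^n$ be a compact box with nonempty interior.

**Theorem 3.** *Let $\mathcal S$ be admissible and contain a non-affine function.*

*(a) Fix two architectures and a bound on their weights and biases. There are $C,\alpha>0$ such that all such networks $N,\tilde N$ and all $x,x'\in B$ satisfy*
$$\|\mathsf{DL}(N,x,x')-\mathsf{DL}(\tilde N,x,x')\|\le C\,\sup_B|N-\tilde N|^{\alpha}.$$

*(b) For each $k\ge4$, some architecture with two hidden layers and $8k$ neurons, with some weight bound, forces $\alpha\le4/(k+1)$.*

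*(c) Let $x\neq x'$. Let $w\in\mathbb R^n$ have sum zero, with $w_i=0$ whenever $x_i=x_i'$. There is a sequence of networks with 32 neurons whose values and gradients tend to zero uniformly on compact sets, while their DeepLIFT attributions at $(x,x')$ tend to $w$.*

*Proof of (a).* Consider
$$f=\int_B(N-\tilde N)^2,\qquad g=\|\mathsf{DL}(N,x,x')-\mathsf{DL}(\tilde N,x,x')\|^2 .$$
Both are real analytic in the weights and $(x,x')$, because $m_\sigma(z,z')=\int_0^1\sigma'(z'+\tau(z-z'))\,d\tau$. If $f=0$, the networks are equivalent by analyticity, so $g=0$ by Theorem 1.

The Łojasiewicz inequality states that real analytic functions with $f^{-1}(0)\subseteq g^{-1}(0)$ satisfy $|g|^r\le C'|f|$ on any closed ball, for some $r,C'>0$ (Bierstone and Milman, 1988, Theorem 6.4). This gives (a). ∎

Parts (b) and (c) are proved in Appendix B. By Linearity, the networks in (c) can be added to any model to shift its attributions by nearly $w$.

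**Remark 4.** Along the sequence in (c), the attributions of every path method tend to zero. So do those of every average over monotone paths. DeepLIFT is therefore neither, although it satisfies all the hypotheses of STY's Proposition 2 on these networks. What integrated gradients offers here, and DeepLIFT lacks, is continuity in the model.

## 6. Applications

### 6.1 Standard Activations

| Activations | Is DeepLIFT implementation invariant? |
|---|---|
| sigmoid, tanh, tanhshrink, SiLU, Mish, both forms of GELU, erf, sine | Yes, in any mixture |
| ReLU, leaky ReLU, ReLU6, ELU, SELU, hard tanh, hard sigmoid, hard swish, softshrink, softsign | No, already for each alone |
| softplus, log-sigmoid | No, already for each alone |

The functions in the first row lie in $\mathcal W$ and grow at most linearly. For example, Mish is $tR(e^t)$ with $R(Y)=\frac{(1+Y)^2-1}{(1+Y)^2+1}$. Appendix B proves the other two rows.

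### 6.2 Layer-wise Relevance Propagation

Without its stabilizer, $\epsilon$-LRP is $x_i(DN)_i$ for the rule $m_\sigma=\sigma(z)/z$ (Ancona et al., 2018). For the activations below, this rule extends continuously to $z=0$.

**Proposition 1.** *This method is implementation invariant on $\{\sigma\}$-networks when $\sigma$ is tanh, SiLU or exact GELU.*

*Proof.* By Theorem 1 we need only check consistency. The rule respects the identity $\sigma(-t)=-\sigma(t)$ for tanh, and $\sigma(-t)=\sigma(t)-t$ for the other two. It therefore suffices to show that distinct functions $\sigma(at+b)$ with $a>0$ are linearly independent modulo affine functions.

For GELU this follows from Lemma 1 in Appendix A. For tanh and SiLU, take a term of a supposed relation with the largest $a$. Its poles nearest the real axis belong to no other term, so they cannot cancel. ∎

### 6.3 Softmax Outputs

Let $s$ be one coordinate of a softmax whose logits $u=(u_1,\dots,u_K)$ are computed by $\mathcal S$-networks. Start the backward pass from
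$$J=\int_0^1\nabla s\big(u(x')+\tau(u(x)-u(x'))\big)\,d\tau ,$$
so that the modified gradient is $\sum_kJ_k\,Du_k$. This integral needs no further network evaluations.

**Proposition 2.** *For admissible $\mathcal S$, this extension of DeepLIFT is complete, and is implementation invariant among such classifiers.*

*Proof.* Completeness follows from $\langle J,u(x)-u(x')\rangle=s(u(x))-s(u(x'))$.

Given two equivalent classifiers, choose a basis $v=(v_1,\dots,v_m)$ for the span of all their logits modulo constants. Their outputs are $g(v)$ and $\tilde g(v)$, where $1/g$ and $1/\tilde g$ are linear combinations of exponentials of linear forms. By consequence (ii) of Lemma 1, $g=\tilde g$ on $\mathbb R^m$. By Theorem 1, both modified gradients equal
$$\sum_l\Big(\int_0^1\partial_lg\big(v(x')+\tau(v(x)-v(x'))\big)\,d\tau\Big)Dv_l .\qquad∎$$

## 7. Other Related Work

Hesse et al. (2021) obtain axiomatic attributions in one pass for nonnegatively homogeneous networks, such as ReLU networks without biases, at the zero baseline. Theorem 1 allows arbitrary biases and baselines, for a different family of activations.

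Lerma and Lucas (2021) and Lundstrom et al. (2022) found counterexamples to STY's uniqueness claims. Lundstrom and Razaviyayn (2023) proved corrected characterizations of integrated gradients. These concern larger model classes and use additional hypotheses, so they do not conflict with ours.

The closest mathematical work concerns identifiability. Fefferman (1994) treated generic tanh networks. Vlačić and Bölcskei (2021) showed that for tanh-type activations, all equivalences come from one-variable affine identities. The tanh and sigmoid case of Theorem 1(a) can be deduced from their theorem, and the idea of reducing to one-variable identities is theirs. We have not seen the consequence for attribution stated. Yamins and Nayebi (2026) discuss obstacles to a deep theory for GELU and note that its tanh form needs separate treatment.

Appendix A proves the independence statement that we need for mixed activations. It uses the differential-form method of Ax (1971), which Blázquez-Sanz et al. (2021) generalized widely. Theorem 3(b,c) uses the familiar approximation of products by a few smooth neurons (Lin et al., 2017). Heo et al. (2019) demonstrated experimentally that changing a model can manipulate its explanations.

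## 8. Conclusion

For admissible activations, the axioms behind integrated gradients can be met exactly with one backward pass, by a method they were used to reject. On these networks the case for integrated gradients rests on stability under perturbations of the model, which the six axioms do not imply. We have not determined the best exponent in Theorem 3(a), or whether a comparably cheap invariant method exists for attention and layer normalization.

## References

- Ancona, Ceolini, Öztireli, Gross. Towards better understanding of gradient-based attribution methods for deep neural networks. ICLR, 2018.
- Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- Bach, Binder, Montavon, Klauschen, Müller, Samek. On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation. *PLOS ONE*, 2015.
- Bierstone, Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
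- Blázquez-Sanz, Casale, Freitag, Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384, 2021.
- Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.
- Heo, Joo, Moon. Fooling neural network interpretations via adversarial model manipulation. NeurIPS, 2019.
- Hesse, Schaub-Meyer, Roth. Fast axiomatic attribution for neural networks. NeurIPS, 2021.
- Lerma, Lucas. Symmetry-preserving paths in integrated gradients. Preprint, 2021.
- Lin, Tegmark, Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.
- Lundstrom, Huang, Razaviyayn. A rigorous study of integrated gradients method and extensions to internal neuron attributions. ICML, 2022.
- Lundstrom, Razaviyayn. Four axiomatic characterizations of the integrated gradients attribution method. arXiv:2306.13753, 2023.
- Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.
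- Shrikumar, Greenside, Kundaje. Learning important features through propagating activation differences. ICML, 2017.
- Sundararajan, Taly, Yan. Axiomatic attribution for deep networks. ICML, 2017.
- Vlačić, Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
- Yamins, Nayebi. Contravariance theory: strong alignment for minimal solutions to hard tasks. arXiv:2607.08561, 2026.

## Appendix A. Proof of Theorem 1(a)

Let $\mathcal S$ be admissible and put $V=V(\mathcal S)$. Every polynomial in $V$ is affine, since otherwise finite differences would put $t^2$ in $V$.

Let $\mathcal N_d$ be the space of functions computed at depth at most $d$. Put $\mathcal N_{-1}=\mathbb R$ and $\mathcal N=\bigcup_d\mathcal N_d$. Let $\mathcal A_d$ and $\mathcal A$ be the complex algebras generated by $\mathcal N_d$ and $\mathcal N$. We work in the fraction field of the complex-valued real analytic functions on $\mathbb R^n$.

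### A.1 Algebraic independence

We use one result of Rosenlicht (1976, Proposition 4). Let $L\supseteq\mathbb C$ be a field, with module of Kähler differentials $\Omega_{L/\mathbb C}$. If $\sum_h e_h\,dz_h/z_h=dw$ in this module, with $z_h\in L^\times$, $w\in L$, and $e_h\in\mathbb C$ linearly independent over $\mathbb Q$, then every $z_h$ lies in $\mathbb C$.

**Lemma 1.** *Let $v_1,\dots,v_m\in\mathcal A$ be linearly independent over $\mathbb Q$ modulo constants. Let $u_1,\dots,u_r\in\mathcal N$ be nonconstant and distinct up to sign. Then the functions $x_i$, $e^{v_l}$ and $\Phi(u_j)$ are algebraically independent over $\mathbb C$.*

*Proof.* **Enlarging the lists.** Fix networks for all the network functions involved, and expand their activations as in Definition 2. Enlarge the list $(u_j)$ to contain, up to sign, every nonconstant argument of $\Phi$ that occurs. Let $\Lambda\subset\mathcal A/\mathbb C$ be the group generated by the $v_l$, all exponents that occur, and all $u_j^2/2$.

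The group $\Lambda$ is free of finite rank. Laurent monomials with independent exponent vectors are algebraically independent, so we may assume that $(v_l)$ is a basis of $\Lambda$. By induction over subnetworks, the field $L=\mathbb C(x_i,e^{v_l},\Phi(u_j))$ contains every $v_l$ and $u_j$ and is closed under the partial derivatives $\partial_i$.

**Reduction to linear independence.** The space $\Omega_{L/\mathbb C}$ has dimension $T=\operatorname{trdeg}_{\mathbb C}L$. The subspace $\Omega_0$ annihilated by $\partial_1,\dots,\partial_n$ has dimension $T-n$. Put $g_j=e^{-u_j^2/2}/\sqrt{2\pi}$ and
$$\eta_v=\frac{d(e^v)}{e^v}-dv,\qquad \varepsilon_j=\eta_{-u_j^2/2},\qquad \xi_j=d\Phi(u_j)-g_j\,du_j-\Phi(u_j)\,\varepsilon_j .$$
These forms lie in $\Omega_0$, and $\eta_v$ is additive in $v\in\Lambda$. Using $dg_j=g_j(\varepsilon_j-u_j\,du_j)$, we find
$$d\eta_v=0,\qquad d\xi_j=\varepsilon_j\wedge\xi_j .$$

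By Cartan's formula, the Lie derivative along each $\partial_i$ kills all these forms. Apply it to a shortest $L$-linear relation among them, normalized to have one coefficient equal to $1$. The result is a shorter relation, so all the coefficients were constants. Thus any subfamily that is independent over $\mathbb C$ is independent over $L$. It suffices to prove that the $\eta_{v_l}$ and $\xi_j$ are independent over $\mathbb C$, for then $T\ge n+m+r$.

**Relations among the $\eta_{v_l}$.** Suppose $\sum_l c_l\eta_{v_l}=0$. Write $c_l=\sum_hn_{lh}e_h$ with integers $n_{lh}$ and $\mathbb Q$-independent $e_h$. Rosenlicht's result makes each $\exp(\sum_ln_{lh}v_l)$ constant. Hence all $n_{lh}$ vanish.

**Relations involving the $\xi_j$.** Take such a relation with the fewest $\xi_j$, and write it as
$$\xi_1+\sum_{j=2}^s c_j\xi_j=\zeta,$$
where $c_j\ne0$ and $\zeta$ is in the complex span of the $\eta_{v_l}$. By minimality, $\xi_2,\dots,\xi_s$ and the $\eta_{v_l}$ are independent. Applying $d$ and eliminating $\xi_1$ gives
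$$\varepsilon_1\wedge\zeta+\sum_{j\ge2}c_j(\varepsilon_j-\varepsilon_1)\wedge\xi_j=0 .$$
So $\varepsilon_j=\varepsilon_1$ for all $j\le s$. Since $\varepsilon_1\neq0$, also $\zeta=b\varepsilon_1$ for some $b\in\mathbb C$.

Put $w=u_1^2$. Then $u_j^2=w+a_j$ for distinct constants $a_j$, with $a_1=0$. Set $c_1=1$ and
$$H=\sum_jc_je^{-a_j/2}u_j,\qquad Q=\frac{b+\sum_jc_j\Phi(u_j)}{g_1}.$$
The relation becomes $dQ=dH+\tfrac12Q\,dw$. As $H$ is algebraic over $\mathbb C(w)$, we get $dQ\in L\,dw$. So $Q$ is also algebraic over $\mathbb C(w)$, and
$$\frac{dQ}{dw}-\frac Q2=\frac{dH}{dw}.$$

The elements $w+a_j$ are multiplicatively independent modulo squares. Hence some automorphism of the algebraic closure over $\mathbb C(w)$ negates $u_1$ and fixes $u_2,\dots,u_s$. Subtract the conjugate equation, divide by $2$, and take the normalized trace down to $\mathbb C(t)$, where $t=u_1$. These operations commute with $d/dw$. They produce $Q_1\in\mathbb C(t)$ with
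$$\frac{dQ_1}{dt}-tQ_1=1 .$$
A finite pole of $Q_1$ would give a pole on the left. A nonzero polynomial would give positive degree, and zero is not a solution. This is a contradiction. ∎

The lemma and its proof have two consequences.

(i) Any finitely many elements of $\mathcal N$ lie in a purely transcendental extension of $\mathbb C$.

(ii) If elements of $\mathcal A$ are distinct modulo constants, their exponentials are linearly independent over $\mathbb C$. Indeed, they are constant multiples of distinct Laurent monomials.

**Lemma 2.** *If $v,\tilde v\in\mathcal N$ are nonconstant and $p(\tilde v)=q\,p(v)+c$ with real $q\neq0$ and $c$, then $\tilde v=\pm v$.*

*Proof.* The polynomial $p$ is a multiple of $t^3+\kappa t$ with $\kappa>0$. Let $r$ be the real cube root of $q$. Then $X=\tilde v$ and $Z=rv$ satisfy
$$X^3+\kappa X=Z^3+\kappa r^2Z+c',\qquad c'\in\mathbb R .$$
This cubic curve is smooth at infinity. If it were smooth everywhere, it would have genus one and admit no nonconstant rational parametrization, contrary to (i).

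So it has a singular point, where $3X^2=-\kappa$ and $3Z^2=-\kappa r^2$. There the equation reads $\frac23\kappa X=\frac23\kappa r^2Z+c'$, with $X$ and $Z$ purely imaginary. Hence $c'=0$ and $|r|=1$. The equation now factors as $(X-Z)(X^2+XZ+Z^2+\kappa)=0$, and the second factor is positive at real points. ∎

### A.2 Cancellation happens in one variable

Call two nonconstant real functions *parallel* if one is an affine function of the other.

**Lemma 3.** *Let $d\geq 0$, let $u_1,\dots,u_k\in\mathcal N_d\setminus\mathcal N_{d-1}$ be pairwise nonparallel, and let $\varphi_j\in V$. If $f=\sum_j\varphi_j(u_j)$ lies in $\mathcal N_d$, then every $\varphi_j$ is affine.*

*Proof.* Put $K_{-1}=\mathbb C$. For $d\ge 0$, let $K_d$ be the field generated over $\mathbb C$ by the $x_i$, the $e^v$ with $v\in\mathcal A_{d-1}$, and the $\Phi(u)$ with $u\in\mathcal N_{d-1}$. By induction, $\mathcal A_d\subseteq K_d$. We prove two statements together.

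- $(T_d)$: every element of $\mathcal N_d\setminus\mathcal N_{d-1}$ is transcendental over $K_{d-1}$.
- $(B_d)$: the lemma holds whenever $f$ is algebraic over $K_d$.

Statement $(T_0)$ is clear. Grouping parallel arguments writes any element of $\mathcal N_{d+1}$ as an element of $\mathcal N_d$ plus a sum like $f$. So $(B_d)$ implies $(T_{d+1})$. It remains to derive $(B_d)$ from $(T_d)$.

**Setup.** Expand the $\varphi_j$ as in Definition 2 and collect like terms:
$$f=\sum_{j,a}R_{j,a}(u_j,e^{au_j})+\sum_vc_v\gamma(v)+\sum_{j,\;\lambda\ne0}c_{j,\lambda}e^{\lambda u_j}+\sum_vq_v(v)\Phi(v).\tag{1}$$
Here $v$ ranges over finitely many functions $au_j+b$ with $a>0$. These are distinct up to sign. Each $q_v$ is a polynomial. Each $R_{j,a}(t,Z)$ is a polynomial in $t$ whose coefficients are rational in $Z$ and finite at $0$ and $\infty$. By merging terms, we arrange that for fixed $j$ the numbers $a$ in the first sum have pairwise irrational ratios.

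Consider the exponents $au_j$, $p(v)$ and $\lambda u_j$ in (1). By $(T_d)$, none lies in $\mathcal A_{d-1}$. Lift a basis of the group they generate in $\mathcal A/\mathcal A_{d-1}$, and let $y_1,\dots,y_m$ be the exponentials of the lifts. For each exponent $h$ we then have $e^h\in K_d^\times\, y^{\mu(h)}$, with $\mu(h)\in\mathbb Z^m\setminus\{0\}$.

Any algebraic relation over $K_d$ involves only finitely many of its generators. So Lemma 1 shows that the $y_l$ and the $\Phi(v)$ are algebraically independent over $K_d$.

**The $\Phi$ terms.** Since $f$ is algebraic over $K_d$ and lies in a purely transcendental extension of it, $f\in K_d$. Comparing coefficients of $\Phi(v)$ gives $q_v(v)=0$. Hence $q_v=0$.

**Separating poles.** Choose $\nu\in\mathbb Z^m$ such that $\nu(h):=\langle\nu,\mu(h)\rangle\ne0$ for every exponent $h$. Substitute $y_l\mapsto y_lY^{\nu_l}$, where $Y$ is a new variable. This fixes $K_d$ and replaces $e^h$ by $e^hY^{\nu(h)}$. Equation (1) becomes an identity of rational functions of $Y$ over an algebraic closure of $K_d(y)$, with left side independent of $Y$.

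The third sum is regular at every $Y_0\ne0$. A term of the first two sums, with exponent $h$, can have a pole at $Y_0$ only if $e^hY_0^{\nu(h)}\in\mathbb C^\times$. If terms with exponents $h$ and $h'$ share such a pole, then $\nu(h')h-\nu(h)h'$ is constant.

This cannot happen for two terms of the first sum, because the $u_j$ are nonparallel and the ratios are irrational. By Lemma 2, it cannot happen for two terms of the second sum.

**The $\gamma$ terms.** Suppose $c_v\ne0$. Put $h=p(v)$ and choose $Y_0$ with $e^hY_0^{\nu(h)}=-1$. Multiply the identity by $dY/Y$ and take residues at $Y_0$. The term $c_v\gamma(v)$ contributes $c_vv/\nu(h)$.

At most one other term contributes, and it belongs to the first sum. Its residue is a complex polynomial in $u_j$, and $u_j$ is then an affine function of $p(v)$. So in all cases
$$c_vv/\nu(h)+P(p(v))=0$$
for a complex polynomial $P$, possibly zero. This is impossible, since $v$ is nonconstant and $P\circ p$ cannot have degree one. Thus every $c_v=0$.

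**The rational terms.** No term of the first sum can now have a pole at any $Y_0\neq0$, since nothing could cancel it. Suppose a coefficient of $R_{j,a}$ had a pole at $\rho\in\mathbb C^\times$. The leading Laurent coefficient of $R_{j,a}(u_j,Z)$ at $\rho$ would be a nonzero polynomial evaluated at $u_j$, hence nonzero. The term would then have such a pole. So the coefficients have no poles on the Riemann sphere and are constant. The first sum consists of polynomials in the $u_j$.

**The exponential terms.** The third sum is now independent of $Y$ and contains only nonzero powers of $Y$, so it vanishes. At $Y=1$ we get $\sum c_{j,\lambda}e^{\lambda u_j}=0$. The functions $\lambda u_j$ are distinct modulo constants, because the $u_j$ are real and nonparallel. By (ii), every $c_{j,\lambda}=0$.

Each $\varphi_j$ is therefore a polynomial in $V$, and so is affine. ∎

### A.3 Invariance

Fix a consistent rule and a pair $x,x'$. We show by induction on $d$ that, for networks of depth at most $d$, the vector $DN$ depends only on the computed function. This is clear for $d=0$. Assume it for $d$, so that $D$ is a linear map on $\mathcal N_d$.

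By subtraction, it suffices to show that $DN=0$ whenever $N=N_0+\sum_k c_k\sigma_k(N_k)$ has depth at most $d+1$ and computes zero. Let $w_k\in\mathcal N_d$ be the function computed by $N_k$.

If $k\geq1$ and $w_k\in\mathcal N_{d-1}$, then $\sigma_k(w_k)\in\mathcal N_d$ and
$$D\big(\sigma_k(w_k)\big)=m_{\sigma_k}\big(w_k(x),w_k(x')\big)\,Dw_k .$$
For $d\geq1$ this is the induction hypothesis, and for $d=0$ both sides vanish. So we may absorb all such terms into $w_0$.

Group the remaining $w_k$ into parallel classes with representatives $u_j$. If $w_k=a_ku_j+b_k$, then $Dw_k=a_kDu_j$. Let $\varphi_j(t)$ be the sum of $c_k\sigma_k(a_kt+b_k)$ over class $j$. Then
$$0=w_0+\sum_j\varphi_j(u_j),\qquad DN=Dw_0+\sum_jM_{\varphi_j}\big(u_j(x),u_j(x')\big)\,Du_j .$$
Lemma 3 gives $\varphi_j(t)=\alpha_j+\beta_jt$, and consistency gives $M_{\varphi_j}=\beta_j$. Hence
$$DN=D\Big(w_0+\sum_j(\alpha_j+\beta_ju_j)\Big)=0 .\qquad∎$$

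## Appendix B. Attribution Counter-Examples

**Squares: proof of Theorem 1(b).** If $t^2\in V(\mathcal S)$, a network can form the product $\pi(u,v)=\frac14\big((u+v)^2-(u-v)^2\big)$. The secant slope of $t^2$ is $t+t'$. So DeepLIFT gives
$$D\pi(u,v)=\bar v\,Du+\bar u\,Dv,\qquad\text{where }\bar u=\tfrac12\big(u(x)+u(x')\big).$$
Let $\ell_1,\ell_2$ be affine functions equal to $0$ at $x'$ and $1$ at $x$. The network
$$G=\pi\big(\ell_1,\pi(\ell_1,\ell_2)\big)-\pi\big(\pi(\ell_1,\ell_1),\ell_2\big)$$
computes zero, yet
$$DG=\big(\tfrac34D\ell_1+\tfrac14D\ell_2\big)-\big(\tfrac12D\ell_1+\tfrac12D\ell_2\big)=\tfrac14(D\ell_1-D\ell_2).$$
Given $w$ as in Theorem 3(c), choose any such $\ell_2$ and set
$$\ell_1(y)=\ell_2(y)+4\sum_{i:\,x_i\ne x_i'}w_i\,\frac{y_i-x_i'}{x_i-x_i'} .$$
Then $\mathsf{DL}(G,x,x')=w$. We can take $w\neq0$ whenever $x$ and $x'$ differ in two coordinates. ∎

**Approximate squares: proof of Theorem 3(b,c).** Choose $\sigma\in\mathcal S$ and $t_0$ with $\sigma''(t_0)\ne0$. Solve the Vandermonde system in which $\sum_{j=0}^kc_jj^r$ equals $2/\sigma''(t_0)$ for $r=2$, and equals $0$ for the other $r\in\{0,\dots,k\}$. Taylor's theorem gives
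$$q_\delta(t):=\sum_{j=0}^kc_j\,\sigma(t_0+j\delta t)=\delta^2t^2+O(\delta^{k+1})$$
in $C^1$ on compact sets. The term $j=0$ is constant, so $q_\delta$ uses $k$ neurons.

Replace the eight squares in $G$ by $q_\delta$. The resulting network $G_\delta$ has two hidden layers and $8k$ neurons, and its weights stay bounded as $\delta\to0$. Each product becomes $\delta^2\pi+O(\delta^{k+1})$, both as a $C^1$ function and in its DeepLIFT multipliers. Therefore
$$G_\delta=O(\delta^{k+1})\ \text{ in } C^1\text{ on compact sets},\qquad \mathsf{DL}(G_\delta,x,x')=\delta^4w+O(\delta^{k+1}).$$
For (b), take $x,x'\in B$ and $w\ne0$, and compare $G_\delta$ with the zero network. For (c), take $k=4$ and use $\delta^{-4}G_\delta$. ∎

**Piecewise activations.** This example extends the dead-region idea in STY's ReLU counterexample. Suppose $V(\mathcal S)$ contains a nonzero $L$-Lipschitz function $\rho$ that vanishes on $(-\infty,0]$.

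This holds for every non-affine Lipschitz activation that is affine on a half-line: subtract the affine piece, then shift and reflect. It also holds for softsign, $s(t)=t/(1+|t|)$, because $s(t)-2s(2t+1)+1$ vanishes for $t\ge0$ but not at $t=-1$.

For $0<\epsilon<L^{-2}$, put
$$g=\rho\big(x_2+\rho(x_1)\big)-\rho(x_2),\qquad N=\rho(-x_1-\epsilon g).$$
Since $|g|\le L^2\max(x_1,0)$, the network $N$ is equivalent to $\rho(-x_1)$, which gives feature $2$ no attribution.

Choose $a>0$ with $r=\rho(a)\ne0$. Take $x'=(-a,a)$ and $x=(a,-|r|)$. Every copy of $\rho$ has different arguments at $x$ and $x'$, so conventions about ties play no role. The outer multiplier is nonzero, because $N(x')=r$ and $N(x)=0$. Also
$$(Dg)_2=\frac{r}{a+|r|-r}-\frac r{a+|r|}\ne0 .$$
So $N$ gives feature $2$ a nonzero attribution, and invariance fails.

**Softplus.** Let $\operatorname{sp}(t)=\log(1+e^t)$. The network
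$$N=\operatorname{sp}(x_1)+\operatorname{sp}\big(x_2-\operatorname{sp}(x_1)\big)$$
computes the symmetric function $\log(1+e^{x_1}+e^{x_2})$. Take $x'=(0,0)$ and $x=(t,t)$, and let $t\to\infty$. The attributions sum to $t+O(1)$.

Feature $2$ receives $t$ times the secant slope of $\operatorname{sp}$ between $-\log2$ and $t-\operatorname{sp}(t)$. That slope tends to $\log(4/3)/\log2\ne\frac12$. So for large $t$ the two attributions differ, and exchanging the input wires gives an equivalent network with different attributions. The same example works for log-sigmoid, which is $-\operatorname{sp}(-t)$.
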